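\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\title{Single-plane phase retrieval with five generic media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how many media are needed to determine a paraxial wave from intensities recorded on one transverse plane. We consider Schr\"odinger models on $\bbR^d$, $d\ge1$, in which each medium differs from free space by a smooth inhomogeneity confined to a fixed bounded cylinder between the incidence plane and the detector. For five linear media that are generic in the sense of Baire, the intensities on any detector set of positive measure determine every square-integrable incident wave up to a constant phase. Five is the exact generic threshold for a bounded detector, since uniqueness then fails for an open dense set of quadruples. For partially coherent beams with $r$ modes, the threshold is $4r+1$. Five generic media that differ only in their nonlinear coefficient also suffice, for incident waves in $H^\sigma$, $\sigma>d/2$, whose solutions exist up to the detector. In quadratic media the constant phase is determined as well. Finally, we write down five explicit linear media, rapidly decaying but not compactly supported, for which uniqueness holds.
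\end{abstract}

\section{Introduction}

Optical detectors record the intensity of a wave and lose its phase~\cite{Fienup,Shechtman}. A standard remedy is to record the intensity on several transverse planes~\cite{Teague}. Cheng, Ren and Soedjak~\cite{CRS} studied a different source of information, media diversity, in which copies of the unknown wave are sent through several known media.

To fix the setting, we normalize the background coefficient to one and model the propagation of an incident wave $f$ by
\begin{equation}\label{EQ:Model}
\begin{array}{rcll}
i\dfrac{\partial u}{\partial z}+\Delta u+q(z,x)F(u)&=&0,&\mbox{in}\ \ (0,L]\times\bbR^d\\[2ex]
u(0,x)&=&f(x),&\mbox{in}\ \ \bbR^d
\end{array}
\end{equation}
where the real function $q$ describes the medium. We treat four choices of $F$:
\[
\text{(LS)}\ F(u)=\Delta u,\quad \text{(LP)}\ F(u)=u,\quad \text{(GP)}\ F(u)=|u|^2u,\quad \text{(QNLS)}\ F(u)=u^2 .
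\]
Model (LS) is the linear model of~\cite{CRS}, with inverse refractive index $\kappa=1+q$. Model (LP) is the Schr\"odinger equation with a potential. The last two are the Gross--Pitaevskii and quadratic models of~\cite{CRS}, with $\kappa=1$ and nonlinear coefficient $\beta=q$.

It is proved in~\cite{CRS} that $d+2$ suitable linear media determine $f$ up to a constant phase, under a nondegeneracy condition on the data, and that $d+4$ quadratic media determine $f$ exactly. These theorems assume that $f$ is twice differentiable and has no zeros. They use the intensity on a whole slab $0\le z\le\eps$ that begins at the incidence plane. The simulations in~\cite{CRS} suggest that a single plane behind the media is enough when the number of media is large, and a theory for this observation was left open. This leads to the following problem, where $u_m$ is the solution in the medium $q_m$ and $W\subset\bbR^d$ is the detector.

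\medskip
\noindent{\bf Single-plane phase retrieval problem:} Determine $f$ from the data
\begin{equation}\label{EQ:Data}
|u_m(L,x)|,\qquad x\in W,\quad 1\le m\le N,
\end{equation}
with the number $N$ of media as small as possible.
\medskip

Free propagation cannot solve this problem. When $d=1$, a continuum of planes determines $f$ up to a constant phase~\cite{Jaming,PRT}, but no finite set of planes does~\cite{FaHo}. When $d\ge2$, even all planes together do not~\cite[Theorem C]{PRT}. The closest positive results with finitely many images are of three kinds. Holographic uniqueness theorems~\cite{Maretzke,Novikov} use a known reference wave and a support or radiation condition on the unknown part. Jaming and Rathmair~\cite{JaRa} determine every $f\in L^2(\bbR^d)$ from $2d+1$ diffraction patterns taken through absorbing masks. Liehr, Omer, Pineau and Taylor~\cite{LOPT} recently settled Wright's conjecture by constructing a unitary operator $U$ such that $|f|$ and $|Uf|$ determine every $f\in L^2$ up to a constant phase. Their operator comes from an abstract construction on sequences of bits, rather than from a wave equation, and the data are given on the whole space. In finite dimensions, four generic orthonormal bases determine all pure states~\cite{MoVo,CHST}, and about $4r$ determine all states of rank $r$~\cite{KeWo}. We do not know of an earlier result in which finitely many images produced by Schr\"odinger evolutions determine all of $L^2(\bbR^d)$, even with $W=\bbR^d$.

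We study the problem for smooth media supported in a fixed bounded cylinder between the planes $z=0$ and $z=L$. The cylinder and the contrast may be arbitrarily small. For five generic linear media, the data~\eqref{EQ:Data} on any set $W$ of positive measure determine every $f\in L^2(\bbR^d)$ up to a constant phase. There is no reference wave, and no condition on the smoothness, support or zeros of $f$. For four generic linear media and bounded $W$, uniqueness fails. Five generic media also suffice in the two nonlinear models, for solutions in $H^\sigma$ with $\sigma>d/2$. Our media depend on $z$ and our domain is $\bbR^d$. The periodic, $z$-independent media simulated in~\cite{CRS} are not covered.

The number five comes from the following observation. On the detector plane, $u_m=a+k_m$. The unscattered wave $a$ is an arbitrary $L^2$ function, but it is the same for all media, while the scattered waves $k_m$ are entire. If two incident waves give the same data, then at each point of $W$ their unscattered waves provide four real unknowns that satisfy $N$ equations. For $N=4$ these equations can be solved. For $N=5$ the unknowns can be eliminated, which leaves a polynomial identity among the scattered waves. Our main technical result shows that generic media admit no unexpected identities of this kind, whatever the incident waves are.

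We treat linear media in Section~\ref{SEC:Linear} and nonlinear media in Section~\ref{SEC:Nonlinear}. Section~\ref{SEC:Explicit} gives five explicit media, and Section~\ref{SEC:Nonunique} proves non-uniqueness for four. Section~\ref{SEC:Concl} lists what remains open. Standard facts on the forward problem are justified in Appendix~\ref{SEC:Forward}.

\section{Recovering phase from one plane with linear media}
\label{SEC:Linear}

The main theorem of this section concerns (LS) and (LP). We develop the tools for all four models, since they are needed again in the next section.

\medskip
\noindent{\bf Technical Assumptions:}
\begin{itemize}
\item We fix $0<z_-<z_+<L$ and an open ball $B\subset\bbR^d$. The space $\cM$ of media consists of the real $q\in C^\infty(\bbR^{1+d})$ supported in $[z_-,z_+]\times\overline B$, with $q>-1$ in the case of (LS). It carries the $C^\infty$ topology.
\item A property holds for \emph{generic} media if it holds on a countable intersection of open dense subsets of $\cM^N$. Such a set is dense, since $\cM^N$ is open in a Fr\'echet space.
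\item Incident waves belong to $\cH$. For the linear models $\cH=L^2(\bbR^d)$, and for the nonlinear models $\cH=H^\sigma(\bbR^d)$ with a fixed $\sigma>d/2$. A solution of~\eqref{EQ:Model} is a distributional solution in $L^\infty(0,L;\cH)$, taken weakly continuous in $z$.
\end{itemize}
The pairing $\langle\cdot,\cdot\rangle$ is bilinear. We use three standard facts; see Appendix~\ref{SEC:Forward}.
\begin{itemize}
\item[(F1)] In the linear models, equation~\eqref{EQ:Model} and its transpose have invertible propagators on $H^{2j}$ for every integer $j$. They are strongly continuous in $z$ and bounded locally uniformly in $q$.
\item[(F2)] In all models, a solution is determined by $u(0)$, and also by $u(L)$.
\item[(F3)] Let $q^n\to q$ in $\cM$, and let $u^n$ be solutions for $q^n$ that are bounded in $L^\infty(0,L;\cH)$. Along a subsequence, $u^n(z)\rightharpoonup u(z)$ for every $z$, where $u$ is a solution for $q$, and $F(u^n)\to F(u)$ in $C([0,L];H^{-3}_{\rm loc})$.
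\end{itemize}

We allow partially coherent beams. A beam with mutually incoherent modes $f_1,\dots,f_r$ is described by its mutual intensity $\sum_jf_j(x)\overline{f_j(x')}$, and the detector records the sum of the intensities of the modes. Write $U_mf=u_m(L)$.

\begin{theorem}\label{THM:Linear}
Consider (LS) or (LP). Let $r\ge1$ and $N\ge4r+1$. Generic media $(q_1,\dots,q_N)\in\cM^N$ have the following property. If $W\subset\bbR^d$ has positive measure and $f_j,g_j\in L^2(\bbR^d)$ satisfy
\begin{equation}\label{EQ:Same}
\sum_{j=1}^r|U_mf_j|^2=\sum_{j=1}^r|U_mg_j|^2\quad\text{a.e. on }W,\qquad 1\le m\le N,
\end{equation}
then $\sum_jf_j\otimes\overline{f_j}=\sum_jg_j\otimes\overline{g_j}$. In particular, for five generic media the data~\eqref{EQ:Data} determine every $f\in L^2(\bbR^d)$ up to a constant phase.
\end{theorem}

The proof is based on the structure of scattered waves. Let $G(t,x)=(4\pi it)^{-d/2}e^{ix\cdot x/4t}$ be the kernel of $e^{it\Delta}$, where $x\cdot x=\sum x_\ell^2$ also for complex $x$. By Duhamel's formula, $u(L)=e^{iLΔ}f+k[q]$, where
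\begin{equation}\label{EQ:Scattered}
k[q'](x):=i\int_0^L\big\langle F(u(z)),\,q'(z,\cdot)\,G(L-z,x-\cdot)\big\rangle\,dz .
\end{equation}
We call $k=k[q]$ the scattered wave. When $q$ is a sum of pieces $q'$, we call $k[q']$ the contribution of $q'$. Here $u$ is always the solution in the full medium, so no single-scattering approximation is made.

A piece at depth $z$ contributes the chirp $e^{is(z)x\cdot x}$, where
\[
s(z):=\frac1{4(L-z)},\qquad s_\pm:=s(z_\pm).
\]
For a compact interval $I\subset\bbR$, let $\cE(I)$ be the space of entire functions $h$ on $\bbC^d$ such that, for every $\eps>0$,
\[
|h(x)|\le C_\eps\exp\Big(\eps|x|^2+\max_{s\in I}\big(-s\im(x\cdot x)\big)\Big).
\]
Suppose that $q'$ vanishes for $z$ outside a compact interval $J\subset[z_-,z_+]$. The $H^2$ norm of the test function in~\eqref{EQ:Scattered} is at most $C\exp(C|x|-s(z)\im(x\cdot x))$, so $k[q']\in\cE(s(J))$. With $h^*(x):=\overline{h(\bar x)}$, we also have
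\begin{equation}\label{EQ:Algebra}
\cE(I)\,\cE(I')\subset\cE(I+I'),\qquad \cE(I)^*=\cE(-I).
\end{equation}

Our first lemma separates different chirp rates, much as off-axis holography separates different carrier frequencies~\cite{LeUp}. The growth of order two of Fresnel fields was used for phase retrieval by Maretzke~\cite{Maretzke}.

\begin{lemma}\label{LEM:Separation}
Let $I_1,\dots,I_n$ be pairwise disjoint compact intervals, and let $h_j\in\cE(I_j)$. If $\sum_jh_j=0$, then every $h_j=0$.
\end{lemma}
\begin{proof}
By induction, it suffices to show that $h\in\cE(I)\cap\cE(I')$ vanishes whenever $\max I\le c-\delta$ and $\min I'\ge c+\delta$ with $\delta>0$. Put $H(x)=e^{-icx\cdot x}h(x)$. Using $I'$ where $\im(x\cdot x)\ge0$ and $I$ elsewhere, we get
\[
|H(x)|\le C_\eps\exp\big(\eps|x|^2-\delta|\im(x\cdot x)|\big).
\]
For a real unit vector $\omega$ and $\zeta\in\bbC$, it follows that
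\[
|H(\zeta\omega)\,H(e^{i\pi/4}\zeta\omega)|\le C_\eps^2\,e^{(2\eps-\delta)|\zeta|^2}.
\]
By Liouville's theorem the product is zero, so $\zeta\mapsto H(\zeta\omega)$ is zero. Hence $H$ vanishes on $\bbR^d$, and therefore on $\bbC^d$.
\end{proof}

The second lemma describes what a small piece of medium can detect. Let $\chi(t)=t$ in the linear models, $\chi(t)=|t|^2t$ in (GP), and $\chi(t)=t^2$ in (QNLS). In each case $\chi:\bbC\to\bbC$ is multiplicative and onto. We work with $R$-tuples of waves, where $R\ge1$ is arbitrary in the linear models and $R=2$ in the nonlinear models. The maps $F$ and $\chi$ and the pairings act componentwise. For $a=(a_1,\dots,a_R)\in\cH^R$, set
\[
V(a):=\big\{\chi(\langle a,e\rangle):\ e\in L^2(\bbR^d)\big\}\subset\bbC^R .
\]
If the $a_j$ are linearly independent, then $V(a)=\bbC^R$. If $R=2$, $a_1\ne0$ and $a_2=ca_1$, then $V(a)$ is the line spanned by $(1,\chi(c))$.

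\begin{lemma}\label{LEM:Probe}
Let $a\in\cH^R$, $w(z)=e^{i(z-z_0)\Delta}a$ and $\gamma\in\bbC^R$. If $\gamma\cdot F(w)=0$ on a nonempty open subset of $\bbR^{1+d}$, then $\gamma\cdot X=0$ for every $X\in V(a)$.
\end{lemma}
\begin{proof}
We first recall why a free wave $e^{iz\Delta}v$, $v\in H^{-2}$, that vanishes on an open cylinder $J\times B'$ is zero. For $\varphi\in C_c^\infty(B')$, the function $z\mapsto\langle e^{iz\Delta}v,\varphi\rangle$ is holomorphic in $\im z<0$ and continuous up to the real axis. It vanishes on $J$, hence everywhere. Taking $z=-i$ shows that the real-analytic function $e^{\Delta}v$ vanishes on $B'$. Thus $v=0$.

In the linear models, $\gamma\cdot F(w)$ is a free wave. Hence $F(\gamma\cdot a)=0$, and so $\gamma\cdot a=0$.

In the nonlinear models, $w$ is continuous. If $\gamma_2=0\ne\gamma_1$, then $w_1$ vanishes on an open set, so $a_1=0$ and the claim follows. If $\gamma_2\ne0$, choose $c$ with $\chi(c)=-\gamma_1/\gamma_2$. Then $\chi(w_2)=\chi(cw_1)$ on an open set. For (GP) this gives $w_2=cw_1$ there. For (QNLS) it gives the same identity on a smaller open set, possibly after replacing $c$ by $-c$. Therefore $a_2=ca_1$, and $\gamma_1\chi(t)+\gamma_2\chi(ct)=0$ for all $t$.
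\end{proof}

We can now prove the main technical result. A polynomial $P(X,X')$ has bidegree $(p,p')$ if it is homogeneous of degree $p$ in $X$ and of degree $p'$ in $X'$.

\begin{proposition}\label{PROP:Key}
Fix a model, $N$ and $R$. Generic media in $\cM^N$ have the following property. Let $f\in\cH^R$, let $u_m$ be an $R$-tuple of solutions in the $m$th medium with $u_m(0)=f$, and let $k=(k_1,\dots,k_N)$ be the scattered waves. Let $P$ be a polynomial of some bidegree on $(\bbC^R)^N\times(\bbC^R)^N$. If $P(k(x),\overline{k(x)})=0$ on a subset of $\bbR^d$ of positive measure, then
\begin{equation}\label{EQ:Key}
P(X,\overline Y)=0\qquad\text{whenever }X_m\in V(u_m(L))\text{ and }Y_m\in V(f)\text{ for all }m .
\end{equation}
In particular, in the linear models $P=0$ if $f_1,\dots,f_R$ are linearly independent.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to closed sets.} By analyticity, the hypothesis means that $P(k,k^*)=0$ on $\bbC^d$. Fix a bidegree $(p,p')\neq(0,0)$, an integer $\nu\ge1$, and elements $e_m,e'_m$ of a countable dense subset of $L^2$. Let $\cZ$ be the set of media in $\cM^N$ for which there exist
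\begin{itemize}
\item solutions $u_1,\dots,u_N$ with a common incident tuple $f$, bounded by $\nu$ in $L^\infty(0,L;\cH^R)$, and
\item a polynomial $P$ of bidegree $(p,p')$, with coefficients bounded by $\nu$,
\end{itemize}
such that $P(k,k^*)=0$ and
\begin{equation}\label{EQ:Witness}
|P(X,\overline Y)|\ge1/\nu\qquad\text{for }X_m=\chi(\langle u_m(L),e_m\rangle),\quad Y_m=\chi(\langle f,e'_m\rangle).
\end{equation}
All these conditions pass to the limit in (F3), because the scattered waves converge pointwise by~\eqref{EQ:Scattered}. Thus $\cZ$ is closed. Every tuple of media for which the proposition fails lies in one of these countably many sets. It remains to show that $\cZ$ has no interior.

Elements of $\cM$ vanish to infinite order at $z=z_\pm$, so those that vanish near $z=z_\pm$ are dense. We may therefore suppose, for a contradiction, that such a tuple $q^0$ is an interior point of $\cZ$.

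\emph{Step 2: adding thin layers.} Choose $0<\delta<(s_+-s_-)/2$ such that $s_-+\delta\le s(z)\le s_+-\delta$ on the support of $q^0$. Put $\delta'=\delta/(p+p'+1)$ and
\[
J^+=\{z:\ s_+-\delta'<s(z)<s_+\},\qquad J^-=\{z:\ s_-<s(z)<s_-+\delta'\}.
\]
Thus $J^-$ lies in front of $q^0$ and $J^+$ lies behind it. Choose triples $(m_j,\varphi_j,z_j)$, $j\ge1$, with $1\le m_j\le N$, with $\varphi_j$ in a fixed countable dense subset of $C_c^\infty(B;\bbR)$, and with $z_j\in J^+\cup J^-$, such that
\begin{itemize}
\item[(a)] for each possible pair $(m,\varphi)$, the $z_j$ with $(m_j,\varphi_j)=(m,\varphi)$ are dense in $J^+\cup J^-$;
\item[(b)] the numbers $s(z_j)$ are linearly independent over $\mathbb Q$.
\end{itemize}
This can be done inductively, since (b) excludes countably many values at each step. Define
\[
q^n_m(z,y)=q^0_m(z,y)+t_n\sum_{j\le n,\ m_j=m}\rho_n(z-z_j)\,\varphi_j(y),
\]
where $\rho_n\ge0$ is smooth, has integral one and is supported in $[-\tau_n,\tau_n]$. We take $\tau_n\to0$ so small that the $n$ layers lie in $J^+\cup J^-$ and that the intervals
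\[
I_\alpha=\sum_{j\le n,\ z_j\in J^+}\alpha_jI_j-\sum_{j\le n,\ z_j\in J^-}\alpha_jI_j,\qquad I_j:=s([z_j-\tau_n,z_j+\tau_n]),
\]
are pairwise disjoint for the multi-indices $\alpha$ of length $p+p'$. This is possible by (b). We then take $t_n>0$ so small that $q^n\to q^0$. For large $n$ we have $q^n\in\cZ$, with associated solutions $u^n_m$ and polynomial $P_n$.

\emph{Step 3: isolating the layers.} Write $k^n=k^{n,0}+t_n\sum_{j\le n}h^n_j$, where $k^{n,0}$ is the contribution of $q^0$. The function $h_j^n$ takes values in $(\bbC^R)^N$. Its components lie in $\cE(I_j)$, and its only nonzero block is the $m_j$th, which equals
\[
i\int\rho_n(z-z_j)\big\langle F(u^n_{m_j}(z)),\,\varphi_j\,G(L-z,x-\cdot)\big\rangle\,dz .
\]
Expand the identity $P_n(k^n,k^{n*})=0$. Call a term pure if its $p$ factors from $k^n$ all come from layers in $J^+$ and its $p'$ factors from $k^{n*}$ all come from layers in $J^-$. Let $\bar s=ps_+-p's_-$.

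By~\eqref{EQ:Algebra}, every term that is not pure lies in $\cE([-C,\bar s-\delta])$ for a large $C$. A pure term that uses the $j$th layer $\alpha_j$ times lies in $\cE(I_\alpha)$, and $I_\alpha$ lies to the right of $\bar s-(p+p')\delta'>\bar s-\delta$. By Lemma~\ref{LEM:Separation}, the pure terms with a given $\alpha$ add up to zero. We divide this sum by $t_n^{p+p'}$, evaluate it at $x=0$, multiply by $\zeta^\alpha$, and sum over $\alpha$. The result is
\begin{equation}\label{EQ:Pure}
P_n\Big(\sum_{j\le n,\ z_j\in J^+}\zeta_jh^n_j(0),\ \sum_{j\le n,\ z_j\in J^-}\zeta_j\overline{h^n_j(0)}\Big)=0\qquad\text{for all }\zeta\in\bbC^n .
\end{equation}

\emph{Step 4: passing to the limit.} By (F3), along a subsequence $P_n\to P$ and $u_m^n$ converges to a tuple $u_m$ of solutions for $q^0_m$. These have a common incident tuple $f$ and satisfy~\eqref{EQ:Witness}. For fixed $j$, the vector $h_j^n(0)$ converges to the vector $h_j$ whose $m_j$th block is
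\[
i\big\langle F(u_{m_j}(z_j)),\,\varphi_j\,G(L-z_j,\cdot)\big\rangle .
\]
Let $S_m^\pm\subset\bbC^R$ be the span of these blocks over the $j$ with $m_j=m$ and $z_j\in J^\pm$. Letting $n\to\infty$ in~\eqref{EQ:Pure}, with a fixed finitely supported $\zeta$, we obtain
\[
P(X,\overline Y)=0\qquad\text{whenever }X_m\in S_m^+\text{ and }Y_m\in S_m^-\text{ for all }m .
\]

Suppose that $\gamma\in\bbC^R$ annihilates $S_m^+$. Since $G$ has no zeros and $F(u_m(z))$ is continuous in $z$ as a distribution, (a) gives $\gamma\cdot F(u_m)=0$ on $J^+\times B$. For $z\in J^+$ we have $u_m(z)=e^{i(z-L)\Delta}u_m(L)$. Lemma~\ref{LEM:Probe} shows that $\gamma$ annihilates $V(u_m(L))$. Hence $V(u_m(L))\subset S_m^+$. For $z\in J^-$ we have $u_m(z)=e^{iz\Delta}f$, and the same argument gives $V(f)\subset S_m^-$. This contradicts~\eqref{EQ:Witness}.

The last assertion of the proposition follows because each $U_m$ is invertible.
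\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Linear}]
Take media for which Proposition~\ref{PROP:Key} holds for every $R\le2r$. Suppose that~\eqref{EQ:Same} holds but the mutual intensities differ. As in the rank criterion of~\cite{HMW}, we diagonalize the difference:
\[
\sum_{j=1}^rf_j\otimes\overline{f_j}-\sum_{j=1}^rg_j\otimes\overline{g_j}=\sum_{j=1}^R\epsilon_j\,v_j\otimes\overline{v_j},
\]
where $1\le R\le2r$, $\epsilon_j=\pm1$, and the $v_j$ are linearly independent. Regard $Q(w)=\sum_j\epsilon_j|w_j|^2$ as a real quadratic form on $\bbC^R=\bbR^{2R}$, with polar form $Q(\cdot,\cdot)$. The detected intensity is linear in the mutual intensity. Thus~\eqref{EQ:Same} says that the vectors
\[
w_m(x)=U_mv(x)=e^{iL\Delta}v(x)+k_m(x)
\]
satisfy $Q(w_m(x))=0$ for almost every $x\in W$. At these points,
\[
Q(k_m-k_{m'})=Q(w_m-w_{m'})=-2Q(w_m,w_{m'}).
\]
Any $2R+1$ vectors in $\bbR^{2R}$ have a singular Gram matrix. Therefore $P_R(k,\bar k)=0$ almost everywhere on $W$, where $P_R$ is the Cayley-type distance determinant
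\begin{equation}\label{EQ:Det}
P_R(X,X')=\det\Big[\sum_{j=1}^R\epsilon_j\,(X_{m,j}-X_{m',j})(X'_{m,j}-X'_{m',j})\Big]_{m,m'=1}^{2R+1}.
\end{equation}
This polynomial has bidegree $(2R+1,2R+1)$, and it is not zero. Indeed, the form $\sum_j\epsilon_j\xi_j\xi'_j$ on $\bbC^{2R}$ is nondegenerate, so it is a sum of squares in suitable complex coordinates. In these coordinates, let the points $(X_m,X'_m)$ be the vertices of a regular simplex with unit edges. The matrix in~\eqref{EQ:Det} then has zeros on the diagonal and ones elsewhere, and its determinant is $2R$. This contradicts Proposition~\ref{PROP:Key}.
\end{proof}

\begin{remark}
The generic set of media depends neither on the incident wave nor on the detector. Since it is dense, it contains media arbitrarily close to free space.
\end{remark}

\section{Recovering phase from one plane with nonlinear media}
\label{SEC:Nonlinear}

We next consider media that differ only in their nonlinear coefficient. Solutions may blow up, so the statement concerns incident waves that reach the detector. Since $H^\sigma$ is an algebra, this includes any given bounded subset of $H^\sigma$ when the media are weak enough.

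\begin{theorem}\label{THM:Nonlinear}
Consider (GP) or (QNLS), and let $\sigma>d/2$. Generic media $(q_1,\dots,q_5)\in\cM^5$ have the following property. Let $f,g\in H^\sigma(\bbR^d)$ be incident waves whose solutions $u_m,v_m$ exist on $[0,L]$ in all five media. Suppose that $|u_m(L)|=|v_m(L)|$, $1\le m\le5$, on a set $W$ of positive measure. Then $g=e^{i\theta}f$ for a real constant $\theta$ in the case of (GP), and $g=f$ in the case of (QNLS).
\end{theorem}

We fix media for which Proposition~\ref{PROP:Key} holds with $N=5$ and $R=2$. Put $a=e^{iL\Delta}f$ and $b=e^{iL\Delta}g$, and write
\[
u_m(L)=a+k_m,\qquad v_m(L)=b+l_m,\qquad V_m=V(u_m(L),v_m(L)).
\]
Call the pair $(f,g)$ \emph{trivial} if $g=cf$ with $c\ne0$ and $\chi(c)=c$. This means $|c|=1$ for (GP) and $c=1$ for (QNLS), so the theorem asserts that $(f,g)$ is trivial. For such $c$, the map $u\mapsto cu$ preserves solutions. By (F2), if $(u_m(L),v_m(L))$ is trivial for one $m$, then so is $(f,g)$.

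A nonlinear medium can turn independent waves into proportional ones. Call $m$ \emph{degenerate} if $u_m(L)$ and $v_m(L)$ are linearly dependent. For all other $m$ we have $V_m=\bbC^2$. The following lemma limits the number of degenerate media.

\begin{lemma}\label{LEM:Degenerate}
If $f$ and $g$ are nonzero and $(f,g)$ is not trivial, then the number of degenerate indices is at most $\dim\operatorname{span}(f,g)$.
\end{lemma}
\begin{proof}
By (F2), $u_m(L)$ and $v_m(L)$ are nonzero. For degenerate $m$ we therefore have $v_m(L)=c_mu_m(L)$ with $\chi(c_m)\ne c_m$, and
\[
b-c_ma=c_mk_m-l_m .
\]
Suppose that $\sum\gamma_m(b-c_ma)=0$, where the sum is over the degenerate indices. Then $\sum\gamma_m(c_mk_m-l_m)=0$ is an identity of bidegree $(1,0)$. Apply~\eqref{EQ:Key} with $X_m=(1,\chi(c_m))$ for one degenerate $m$ and all other blocks zero. We get $\gamma_m(c_m-\chi(c_m))=0$, so $\gamma_m=0$. The functions $b-c_ma\in\operatorname{span}(a,b)$ are thus linearly independent.
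\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Nonlinear}]
If $f=0$, then every $v_m(L)$ vanishes on $W$, so $\overline{l_1}-\overline{l_2}=0$ on $W$. By~\eqref{EQ:Key}, all vectors of $V(f,g)$ have second component zero, and hence $g=0$. The case $g=0$ is symmetric. Assume from now on that $f$ and $g$ are nonzero and that $(f,g)$ is not trivial.

Suppose first that $f$ and $g$ are linearly independent, so that $V(f,g)=\bbC^2$. By Lemma~\ref{LEM:Degenerate}, after relabeling we have $V_3=V_4=V_5=\bbC^2$, while $V_1$ and $V_2$ contain lines. The elimination in the proof of Theorem~\ref{THM:Linear} applies with $Q(w)=|w_1|^2-|w_2|^2$, and shows that the scattered waves satisfy the polynomial $P_2$ of~\eqref{EQ:Det}. By~\eqref{EQ:Key}, $P_2(X,X')=0$ whenever $X_1=0$ and $X_2\in V_2$.

The polynomial $P_2$ is unchanged by a common translation of the $X_m$. It is also unchanged when a matrix in $GL_2(\bbC)$ acts on all $X_m$ and its inverse adjoint, with respect to $\xi_1\xi_1'-\xi_2\xi_2'$, acts on all $X'_m$. These operations bring any $X$ with $X_1\ne X_2$ to one with $X_1=0$ and $X_2\in V_2$. Hence $P_2=0$, which is false.

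It remains to consider $g=cf$ with $c\neq0$ and $\chi(c)\ne c$. By Lemma~\ref{LEM:Degenerate}, we may assume that $V_m=\bbC^2$ for $m\le4$. Since $b=ca$, equality of the intensities reads
\[
(1-|c|^2)|a|^2+\bar a\,(k_m-\bar c\,l_m)+a\,(\bar k_m-c\,\bar l_m)+|k_m|^2-|l_m|^2=0\quad\text{on }W .
\]
This is a linear relation among the columns of a $4\times4$ matrix, so
\[
\det\big[\,1,\ \ k_m-\bar c\,l_m,\ \ \bar k_m-c\,\bar l_m,\ \ k_m\bar k_m-l_m\bar l_m\,\big]_{m=1}^4=0\quad\text{on }W .
\]
This identity has bidegree $(2,2)$. By~\eqref{EQ:Key}, it remains true if we replace $(k_m,l_m)$ by $(\xi_m,0)$ and $(\bar k_m,\bar l_m)$ by $\eta_m(1,\overline{\chi(c)})$, for any $\xi_m,\eta_m\in\bbC$. Thus
\[
\big(1-c\,\overline{\chi(c)}\big)\det\big[\,1,\ \xi_m,\ \eta_m,\ \xi_m\eta_m\,\big]_{m=1}^4=0 .
\]
The determinant is nonzero when the $(\xi_m,\eta_m)$ are the four points of $\{0,1\}^2$. Hence $c\,\overline{\chi(c)}=1$. For (GP) this gives $|c|=1$, and for (QNLS) it gives $c=1$. Both contradict $\chi(c)\ne c$.
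\end{proof}

\begin{remark}
In the method of~\cite{CRS}, varying the Kerr coefficient gives no information, because this coefficient is not coupled to the phase in the first two $z$-derivatives of the amplitude at $z=0$. Theorem~\ref{THM:Nonlinear} shows that, after propagation over a positive distance, diversity in the Kerr coefficient alone is sufficient.
\end{remark}

\section{An explicit choice of five media}
\label{SEC:Explicit}

The layers used in Proposition~\ref{PROP:Key} can be assembled into explicit media, if we replace compact support in $x$ by rapid decay. The transverse profiles below are modeled on the masks of~\cite{JaRa}, which give access to a Fourier transform and its derivatives. A sequence of perturbations with rapidly decreasing weights is also used, in an abstract setting, in~\cite{LOPT}.

Let $\vartheta=1/100$ and $K=10(d+1)$. Label the integers $j\ge1$ periodically by the $K$ triples
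\[
(m,\pm,\ell)\in\{1,\dots,5\}\times\{+,-\}\times\{0,1,\dots,d\},
\]
and denote the label of $j$ by $(m_j,\pm,\ell_j)$. The $j$th layer occupies the interval of those $z\in(z_-,z_+)$ for which
\[
\vartheta^j\le\frac{|s(z)-s_\pm|}{s_+-s_-}\le\vartheta^j+\vartheta^{2j},
\]
with the sign given by its label. Let $\rho_j$ be a fixed smooth nonnegative bump, rescaled to this interval and normalized to have integral one. With the convention $y_0=1$, define
\begin{equation}\label{EQ:Explicit}
q_m(z,y)=\eps_0\sum_{j:\ m_j=m}e^{-j^2}\rho_j(z)\,y_{\ell_j}e^{-|y|^4},\qquad 1\le m\le5 .
\end{equation}
Each derivative of $\rho_j$ grows at most exponentially in $j$, so $q_m$ is smooth. We take any $\eps_0>0$ for which $|q_m|\le1/2$.

\begin{theorem}\label{THM:Explicit}
Consider (LS) or (LP) with the five media~\eqref{EQ:Explicit}. For every set $W$ of positive measure, the data~\eqref{EQ:Data} determine every $f\in L^2(\bbR^d)$ up to a constant phase.
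\end{theorem}

\begin{proof}
Fact (F1) and formula~\eqref{EQ:Scattered} hold for these media. Contributions still belong to the corresponding spaces $\cE(I)$, since the factor $e^{C|x|}$ in the estimate of the test function is only replaced by $e^{C|x|^{4/3}}$. By the proof of Theorem~\ref{THM:Linear}, it suffices to show the following: if $R\le2$, $f_1,\dots,f_R$ are linearly independent, and $P(k,k^*)=0$ for a polynomial of bidegree $(p,p')$ with $p+p'\le10$, then $P=0$.

Fix $n\ge K$. Split the media into the early layers $j\le n$, the block $n<j\le n+K$, and two tails, one of each sign. Expand $P(k,k^*)$ accordingly. Each term lies in some $\cE(I)$, and we measure the points of $I$ by their distance below $ps_+-p's_-$, in units of $s_+-s_-$. Call a factor misplaced if it comes from $k$ and has sign $-$, or comes from $k^*$ and has sign $+$.

A term with an early or a misplaced factor has distance at least $\vartheta^n$. Any other term uses each layer $j$ of the block $\alpha_j$ times and takes its remaining factors from the tails. Its distances lie in
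\[
\Big[\sum_j\alpha_j\vartheta^j,\ \sum_j\alpha_j\vartheta^j+20\,\vartheta^{n+K+1}\Big]\subset[0,\vartheta^n).
\]
Since $\alpha_j\le10$, different $\alpha$ give left endpoints that are different multiples of $\vartheta^{n+K}$. These intervals are therefore disjoint. The terms with $|\alpha|=p+p'$ have no factor from the tails. As in the derivation of~\eqref{EQ:Pure}, Lemma~\ref{LEM:Separation} gives
\begin{equation}\label{EQ:Block}
P\Big(\sum_{+}\zeta_jh_j(x),\ \sum_{-}\zeta_j\overline{h_j(x)}\Big)=0,\qquad x\in\bbR^d,\quad\zeta\in\bbC^K .
\end{equation}
Here the sums run over the layers of the block with the indicated sign, and $h_j$ is the contribution of the $j$th layer divided by $\eps_0e^{-j^2}$.

Now let $n\to\infty$ through multiples of $K$. The layers converge to the planes $z=z_\pm$. Define the $\bbC^R$-valued entire functions
\[
\Phi_m^\pm(x)=\big\langle F(u_m(z_\pm)),\ e^{-|y|^4+is_\pm|y|^2-2is_\pm x\cdot y}\big\rangle .
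\]
For the layer labeled $(m,\pm,\ell)$, the nonzero block of $h_j(x)$ converges to a nonzero multiple of $\Phi_m^\pm(x)$ if $\ell=0$, and of $\partial_\ell\Phi_m^\pm(x)$ if $\ell\ge1$.

The components of $\Phi_m^\pm$ are linearly independent, because the propagator, $F$ and the Fourier transform are injective. It follows that $\Phi_m^\pm(x),\partial_1\Phi_m^\pm(x),\dots,\partial_d\Phi_m^\pm(x)$ span $\bbC^R$ for almost every real $x$. This is clear for $R=1$. For $R=2$, the alternative is that all the Wronskians $\det(\Phi_m^\pm,\partial_\ell\Phi_m^\pm)$ vanish identically, and then the quotient of the two components would be constant. Choose an $x$ at which all ten families span. The limit of~\eqref{EQ:Block} at this point says that $P=0$.
\end{proof}

\section{Non-uniqueness with four generic media}
\label{SEC:Nonunique}

We return to the class $\cM$ and show that the count in Theorem~\ref{THM:Linear} cannot be lowered.

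\begin{theorem}\label{THM:Nonunique}
Consider (LS) or (LP). Let $r\ge1$ and $N=4r$, and let $W\subset\bbR^d$ be bounded. For all media in an open dense subset of $\cM^N$, there exist linearly independent $f_1,\dots,f_r,g_1,\dots,g_r\in L^2(\bbR^d)$ that satisfy~\eqref{EQ:Same}. In particular, for an open dense set of quadruples of media, two linearly independent incident waves produce the same data~\eqref{EQ:Data}.
\end{theorem}

We may assume that $W$ is a closed ball. For $a\in L^2(\bbR^d)$, let $Ta=T_qa\in C(W;\bbC^N)$ consist of the $N$ scattered waves of the incident wave $e^{-iL\Delta}a$, restricted to $W$. Then $u_m(L)=a+(Ta)_m$ on $W$. The operator $T$ is compact, because~\eqref{EQ:Scattered} bounds all derivatives of $Ta$ by multiples of $\|a\|_{L^2}$.

We need two approximation lemmas, both proved by the duality argument familiar from Runge approximation~\cite{Lax}. Given a $\bbC^N$-valued measure $\mu$ on $W$, let $\Psi_m$ solve the transposed equation
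\[
\partial_z\Psi_m=-i\big(\Delta\Psi_m+F(q_m\Psi_m)\big),\qquad\Psi_m(L)=\mu_m,
\]
in $H^{-2j}$ with $2j>d/2$. Let $a\in C_c^\infty(\bbR^d)$ and $u^0(z)=e^{-i(L-z)\Delta}a$. The pairing $\langle\Psi_m,u_m\rangle$ is constant in $z$, while $\partial_z\langle\Psi_m,u^0\rangle=-i\langle F(q_m\Psi_m),u^0\rangle$. Since $u_m(0)=u^0(0)$, we obtain
\begin{equation}\label{EQ:Dual}
\langle\mu,Ta\rangle=\langle\Theta,a\rangle,\qquad\Theta:=i\sum_{m=1}^N\int_0^Le^{-i(L-z)\Delta}F\big(q_m(z)\Psi_m(z)\big)\,dz .
\end{equation}
As for~\eqref{EQ:Scattered}, $\Theta$ is entire, and the part of it that comes from a depth interval $J$ lies in $\cE(-s(J))$.

\begin{lemma}\label{LEM:Exterior}
For all media in $\cM^N$, the set $T(L^2(\bbR^d\setminus W))$ is dense in $T(L^2(\bbR^d))$. Moreover, for every $\eps>0$ there is a bounded linear operator $E:L^2(W)\to L^2(\bbR^d)$ with $E\alpha=\alpha$ on $W$ and $\|TE\|\le\eps$.
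\end{lemma}
\begin{proof}
If $\mu$ annihilates the first set, then $\Theta$ vanishes outside $W$, and hence everywhere. So $\mu$ annihilates the range of $T$, and the Hahn--Banach theorem gives the density.

By compactness, there are orthonormal $e_1,\dots,e_n\in L^2(W)$ such that $T$ has norm at most $\eps/2$ on their orthogonal complement in $L^2(W)$. Choose $e'_j$ vanishing on $W$ with $\|Te_j-Te'_j\|\le\eps/(2n)$, and set $E\alpha=\alpha-\sum_j\langle\alpha,\overline{e_j}\rangle e'_j$.
\end{proof}

\begin{lemma}\label{LEM:Dense}
For $\psi\in C(W;\bbC^N)$ and $\eps>0$, the set
\[
\cO=\big\{q\in\cM^N:\ \|T_qa-\psi\|_\infty<\eps\ \text{ for some }a\in L^2(\bbR^d)\big\}
\]
is open and dense.
\end{lemma}
\begin{proof}
For fixed $a$, the map $q\mapsto T_qa$ is continuous by (F1)--(F3) and~\eqref{EQ:Scattered}. Hence $\cO$ is open.

For density, let $q^0$ vanish near $z=z_+$. Choose distinct depths $z_1,\dots,z_N<z_+$ behind the support of $q^0$, and a nonzero $\varphi\in C_c^\infty(B;\bbR)$. Put
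\[
q_m^n=q^0_m+t_n\rho_n(z-z_m)\varphi,
\]
with $\rho_n$ an approximate identity as before and $t_n>0$ so small that $q^n\to q^0$.

Suppose that $q^n\notin\cO$ for all large $n$. By the Hahn--Banach theorem, there are measures $\mu^n$ of norm one that annihilate the range of $T_{q^n}$ and satisfy $|\langle\mu^n,\psi\rangle|\ge\eps$. A subsequence converges weakly-$*$ to some $\mu\ne0$. The functions $\Theta^n$ in~\eqref{EQ:Dual} vanish. For large $n$, Lemma~\ref{LEM:Separation} separates the $N$ layers from one another and from $q^0$, so
\[
\int\rho_n(z-z_m)\,e^{-i(L-z)\Delta}F\big(\varphi\Psi^n_m(z)\big)\,dz=0,\qquad1\le m\le N .
\]
By (F1), $\Psi_m^n$ is bounded in $H^{-2j}$ and $\partial_z\Psi^n_m$ is bounded in $H^{-2j-2}$. A subsequence therefore converges in $C([0,L];H^{-2j-1}_{\rm loc})$ to the solution of the transposed equation for $q^0_m$ with final value $\mu_m$. At $z=z_m$, this solution equals $e^{i(L-z_m)\Delta}\mu_m$. In the limit we get $F(\varphi\,e^{i(L-z_m)\Delta}\mu_m)=0$. The real-analytic function $e^{i(L-z_m)\Delta}\mu_m$ thus vanishes where $\varphi\ne0$. Hence $\mu_m=0$ for every $m$, a contradiction.
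\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Nonunique}]
Let $R=2r$ and $Q(w)=\sum_{j\le r}|w_j|^2-\sum_{j>r}|w_j|^2$ on $\bbC^R=\bbR^N$. Since $Q$ is indefinite, there is a real basis $\psi^0=(\psi^0_1,\dots,\psi^0_N)$ of $\bbC^R$ with $Q(\psi_m^0)=0$ for all $m$. Consider the $N$ real equations
\begin{equation}\label{EQ:Apex}
Q(\alpha+\psi_m)=0,\qquad1\le m\le N,
\end{equation}
for $\alpha\in\bbC^R$. At $\alpha=0$ and $\psi=\psi^0$, their derivative in $\alpha$ is $(2Q(\psi^0_m,\cdot))_m$, which is invertible. The implicit function theorem gives a solution $\alpha=A(\psi)$ on a ball $|\psi-\psi^0|\le\eta$, with $A(\psi^0)=0$ and with some Lipschitz constant $\Lambda>0$. We take $\eta$ so small that the vectors $A(\psi)+\psi_m$ still form a real basis.

Let $T$ and $E$ act componentwise on $R$-tuples, and regard $\psi^0$ as a constant function on $W$. Applying Lemma~\ref{LEM:Dense} to each of the $R$ components, we find an open dense set of media for which some $a^0\in L^2(\bbR^d)^R$ satisfies $\|Ta^0-\psi^0\|_\infty<\eta/2$. By Lemma~\ref{LEM:Exterior}, we may assume that $a^0=0$ on $W$, and we may choose $E$ with $\|TE\alpha\|_\infty\le\|\alpha\|_\infty/(2\Lambda)$. The map
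\[
\alpha\mapsto A(Ta^0+TE\alpha)
\]
is then a contraction of the ball $\|\alpha\|_\infty\le\Lambda\eta$ of $C(W;\bbC^R)$ into itself. Let $\alpha$ be its fixed point, put $a=a^0+E\alpha$, and define
\[
(f_1,\dots,f_r,g_1,\dots,g_r)=e^{-iL\Delta}a .
\]
On $W$ we have $a=\alpha$, so the outgoing tuple in the $m$th medium is $A(Ta)+(Ta)_m$. Equation~\eqref{EQ:Apex} now gives~\eqref{EQ:Same}. Finally, a vector $\gamma\in\bbC^R$ with $\gamma\cdot a=0$ annihilates all the outgoing tuples. Their values span $\bbC^R$ at each point of $W$, so $\gamma=0$. The incident waves are therefore linearly independent.
\end{proof}

\section{Concluding remarks}
\label{SEC:Concl}

For localized linear media in $\bbR^d$ and a bounded detector of positive measure, the number of generic media needed for single-plane phase retrieval is exactly five. It is $4r+1$ for beams with $r$ modes. These numbers do not depend on the dimension, the size of the inhomogeneity or the size of the detector. Five generic nonlinear media also suffice for $H^\sigma$ solutions, $\sigma>d/2$, and a quadratic nonlinearity removes the constant phase ambiguity.

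Several questions remain. Our results concern uniqueness only. They give neither a stability estimate nor a reconstruction algorithm, and they rely on analytic continuation. Theorem~\ref{THM:Nonunique} does not exclude a nowhere dense set of successful quadruples, and it says nothing about $W=\bbR^d$ or about the nonlinear models. It would also be interesting to treat $z$-independent media that extend up to the detector, as in the simulations of~\cite{CRS}. There the outgoing waves no longer differ by entire functions, so another argument is needed.

\appendix

\section{Details on the forward problem}
\label{SEC:Forward}

\paragraph{Fact (F1).} We only use that $q$ is real and smooth with bounded derivatives and, for (LS), that $\kappa=1+q$ is bounded away from zero. For (LP), multiplication by $q$ is a bounded perturbation of the free equation on every Sobolev space. For (LS), the operator $\kappa(z)\Delta$ is self-adjoint on $L^2(\kappa(z)^{-1}dx)$ with domain $H^2$. For $j\ge0$, the group that it generates preserves the norm
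\[
\|(1-\kappa(z)\Delta)^ju\|_{L^2(\kappa(z)^{-1}dx)} .
\]
These norms are equivalent to the $H^{2j}$ norm and are Lipschitz in $z$, with constants controlled by $\inf\kappa$ and finitely many derivatives of $\kappa$. Kato's theory of evolution equations with a stable $C^1$ family of generators on a fixed domain~\cite{Kato} then gives the propagator on $H^{2j}$ in both directions. If $\Psi$ solves the transposed equation, then $\overline{\kappa\Psi}$ solves (LS) with an additional smooth term of order zero, so the same conclusion holds for $\Psi$. Negative $j$, and uniqueness of distributional solutions, follow by duality.

\paragraph{Fact (F2).} The linear case is contained in (F1). In the nonlinear case, solutions are bounded functions, so two of them satisfy $\|F(u)-F(v)\|_{L^2}\le C\|u-v\|_{L^2}$. Duhamel's formula and Gronwall's inequality, started from either endpoint, give uniqueness.

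\paragraph{Fact (F3).} Write $\cH=H^\sigma$, with $\sigma=0$ in the linear case. The equation bounds $\partial_zu^n$ in $L^\infty(0,L;H^{-2})$. By the Rellich and Arzel\`a--Ascoli theorems and interpolation, a subsequence converges in $C([0,L];H^{\sigma'}_{\rm loc})$ for every $\sigma'<\sigma$, and weakly in $\cH$ at every $z$. Take $\sigma'=-1$ in the linear case. In the nonlinear case take $\sigma'>d/2$, which gives locally uniform convergence. In both cases $F(u^n)\to F(u)$ in $C([0,L];H^{-3}_{\rm loc})$, and the equation passes to the limit.

\end{document}
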